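\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\def\Var{\mathrm{Var}}
\def\Cov{\mathrm{Cov}}
\def\Reg{\mathrm{Reg}}
\def\Inf{\mathrm{Inf}}
\def\eps{\varepsilon}

\title{\bf Achieving the efficiency bound for the optimal treatment value under covariate-adjusted response-adaptive randomization: a sharp smoothness threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Covariate-adjusted response-adaptive randomization (CARA) is meant to treat the patients in a trial well and to deliver precise estimates. For the average treatment effect these aims conflict. For the value of the optimal treatment rule they agree, because the allocation that minimizes the efficiency bound gives every patient the better treatment. We determine when this bound is achievable with $d$ continuous covariates, $\beta$-H\"older mean responses and covariate density, and a biomarker cut-off that depends on the other covariates. The threshold is $\beta_d=\max\{\sqrt{d/2},(d+1)/4\}$, whereas first-order methods need $\beta>d/2$. Above $\beta_d$, our estimator is uniformly equivalent to the mean response in a trial that knows the optimal rule. Below $\beta_d$, no design and no estimator is uniformly root-$n$ consistent. More generally, the minimax error over all designs and estimators is, up to logarithmic factors, the largest of $n^{-1/2}$, $n^{-4\beta/(4\beta+d+1)}$ and $n^{-\beta(\beta+1)/(2\beta+d)}$. The design that attains it stops exploring after a short burn-in. Up to logarithmic factors, it also has minimax regret and a minimax number of patients on the inferior treatment.
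\end{abstract}

\section{Introduction}

A trial in precision medicine has two duties. It should give each participant the treatment that suits his or her profile, and it should measure what tailored treatment will achieve in the population. Covariate-adjusted response-adaptive randomization (CARA) serves the first duty by letting assignments depend on covariates and on earlier responses \citep{zhang2007}. Recent designs combine such targets with covariate balance \citep{fang2026,tu2026}.

Efficiency bounds describe how well the second duty can be served. \citet{armstrong2022} showed that the bound of \citet{hahn1998}, minimized over allocations, holds for all adaptive designs, with or without constraints. For the average treatment effect (ATE), the unconstrained bound has been attained by \citet{kato2020} and \citet{cook2023}, among others. \citet{li2026} treat general smooth estimands, assuming positivity and either nuisance rates of $n^{-1/4}$ or balance of suitable functions. \citet{xin2024} brought ethical constraints on the expected outcome into this question. They proved that a stratified doubly-adaptive biased coin design attains the constrained bound for discrete covariates, and they asked whether the bound is achievable with continuous ones.

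In their setting the bound rises as the constraint tightens. We study the estimand for which it does not: the mean response $V$ under the optimal treatment rule. For $V$ the efficient allocation is also the most ethical one, so the question becomes whether a trial can be optimal on both counts. This allocation is unknown, is discontinuous in the covariates, and violates positivity.

\citet{luedtke2016} developed efficient inference on $V$ from independent data, and \citet{chambaz2017} and \citet{shen2024} gave inference under adaptive designs. \citet{chen2025a} proved root-$n$ normality of plug-in estimators when the decision boundary is regular, and \citet{chen2025b} studied integrals over submanifolds. A first-order estimator of $V$ is biased by the regret of the estimated rule. With $d$ covariates and smoothness $\beta$, that regret is of order $n^{-2\beta/(2\beta+d)}$, which is negligible only if $\beta>d/2$. To our knowledge, neither the necessary smoothness nor the minimax rate was known, even for an ordinary randomized trial.

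We settle both questions, up to logarithmic factors, in a biomarker cut-off model. The bound is achievable if $\beta$ exceeds
\[
\beta_d=\max\{\sqrt{d/2},\,(d+1)/4\},
\]
and it is not achievable if $\beta$ is smaller. The two terms come from different obstructions, and the first is the larger for $d\le5$. Achieving the bound costs the patients nothing in order of magnitude, since our design has minimax regret up to logarithms. The reason is that a cut-off rule creates a regression discontinuity at its own cut-off. The jump there reveals how to improve the rule and also how much the rule loses. Our estimator adds this estimated loss to the mean response of the trial.

Several of our tools have known sources. Identification at a cut-off is classical \citep{hahn2001}, and \citet{bastani2021} showed that greedy rules can suffice in parametric bandits. The regret rate is that of nonparametric bandits with margin exponent one \citep{rigollet2010,hu2022}. Estimation of the terms of a Taylor expansion follows \citet{bickel1988}, \citet{birge1995} and \citet{kerkyacharian1996}, and our hyperbolic truncation of scales follows \citet{robins2017}. The lower bounds use moment matching as in \citet{lepski1999} and \citet{cai2011}. That limited smoothness of a functional can determine its rate is known in Gaussian shift models \citep{koltchinskii2021}.

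Section 2 sets up the model. Section 3 gives the efficiency bound and the limits to achieving it. Section 4 constructs the design and the estimator. Section 5 tabulates the rates, and Section 6 concludes. The Appendix contains complete proofs.

\section{Framework}

\subsection{Setup}

The vectors $(X_i,Y_i(0),Y_i(1))$, $i=1,\dots,n$, are i.i.d.\ with law $P$. Responses lie in $[0,1]$, and larger is better. The covariate is $X_i=(Z_i,T_i)\in[0,1]^{d-1}\times[0,1]$ with $d\ge2$, where $T_i$ is a predictive biomarker. Let $f$ be its density. Write $\mu(x,w)$ and $\sigma^2(x,w)$ for the conditional mean and variance of $Y_i(w)$, and $\tau(x)=\mu(x,1)-\mu(x,0)$. The dependence between $Y_i(0)$ and $Y_i(1)$ does not affect the observed data, so we take them conditionally independent given $X_i$.

Patient $i$ receives $W_i\in\{0,1\}$, and $Y_i=Y_i(W_i)$ is observed. As in \citet{armstrong2022}, a \emph{design} is any measurable rule $W_i=w_i(X^{(n)},Y^{(i-1)},U)$ with an exogenous random variable $U$. It is a \emph{CARA design} if $W_i$ does not use later covariates.

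Fix $\beta>1$ and put
\[
D=d-1,\qquad N=2\beta+d,\qquad \ell=\lceil\beta\rceil-1 .
\]
The H\"older norm $\|\cdot\|_\beta$ bounds the derivatives up to order $\ell$ and the $(\beta-\ell)$-H\"older constants of those of order $\ell$.

\begin{assumption}\label{ass}
(i) The norms $\|f\|_\beta$, $\|\mu(\cdot,0)\|_\beta$ and $\|\mu(\cdot,1)\|_\beta$ are at most $L$, and $f\ge1/L$.
(ii) There is a function $b:[0,1]^D\to[1/4,3/4]$ such that $\tau(z,t)/\{t-b(z)\}\ge1/L$ whenever $t\ne b(z)$.
\end{assumption}

Let $\mathcal P=\mathcal P(\beta,L)$ be the class of such laws. We take $L$ larger than a constant depending on $(\beta,d)$, so that $\mathcal P$ contains the examples of Appendix A.2. Part (ii) says that treatment 1 is better when the biomarker exceeds an unknown cut-off, and that the effect crosses zero with positive slope. The optimal rule is $w^*(z,t)=I\{t>b(z)\}$, and the estimand is
\[
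V=E\max_w\mu(X_i,w)=EY_i^*,\qquad Y_i^*=Y_i(w^*(X_i)).
\]
We measure the ethical cost of a design by its regret and by its expected number of inferior assignments,
\[
\Reg_n=nV-E\sum_{i=1}^nY_i,\qquad \Inf_n=E\sum_{i=1}^nI\{W_i\ne w^*(X_i)\}.
\]

Unless stated otherwise, constants $c,C>0$ depend only on $(\beta,d,L)$, and $n$ is larger than such a constant. We write $A\lessapprox B$ for $A\le(\log n)^CB$.

\subsection{Allocation based on optimization}

If the better treatment is given with probability $\pi(x)$, the efficiency bound for $EY_i^*$ is
\[
v_{\pi(\cdot)}=\Var\{\mu(X_i,w^*(X_i))\}+E\{\sigma^2(X_i,w^*(X_i))/\pi(X_i)\}.
\]
Following \citet{xin2024}, minimize this subject to lower limits on the expected response, either overall or within subgroups. Whenever the constraints are feasible, $\pi\equiv1$ satisfies them and is a minimizer. The constrained bound is therefore
\[
v(P)=\Var(Y_i^*),
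\]
whatever the limits. Equal randomization doubles the second term of $v_{\pi(\cdot)}$. We call the bound \emph{achievable} if some CARA designs and estimators $\hat V$ satisfy
\[
\limsup_{n\to\infty}\ \sup_{P\in\mathcal P}\big\{nE_P(\hat V-V)^2-v(P)\big\}\le0 .
\]

\section{The asymptotic efficiency bound for CARA}

\subsection{The local bound}

We first record that no design improves on $v(P)$. This is the bound of \citet{armstrong2022} for the present estimand. Appendix A.1 checks that it holds inside $\mathcal P$.

\begin{proposition}\label{prop}
Let $P\in\mathcal P(\beta,L')$ with $L'<L$, and let $\sigma^2(x,w^*(x))$ be bounded away from zero. For any sequence of designs and estimators,
\[
\lim_{A\to\infty}\liminf_{n\to\infty}\ \sup_{P'}\ nE_{P'}\{\hat V-V(P')\}^2\ge v(P),
\]
where the supremum is over $P'\in\mathcal P$ within Hellinger distance $A/\sqrt n$ of $P$.
\end{proposition}

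\subsection{Limits to achievability}

Define
\begin{equation}\label{alpha}
\alpha=\min\Big\{\frac{4\beta}{4\beta+d+1},\ \frac{\beta(\beta+1)}{2\beta+d}\Big\}.
\end{equation}
The sign of $\alpha-1/2$ is the sign of $\beta-\beta_d$.

\begin{theorem}\label{lower}
For every design and every estimator,
\[
\sup_{P\in\mathcal P}\{E_P(\hat V-V)^2\}^{1/2}\ge n^{-\alpha}(\log n)^{-C}.
\]
For every design,
\[
\sup_{P\in\mathcal P}\Reg_n\ge cn^{d/N},\qquad \sup_{P\in\mathcal P}\Inf_n\ge cn^{1-\beta/N}.
\]
\end{theorem}

\begin{proof}[Idea of the proof]
Add small random bumps of height $\eps$ to $\tau$ along the cut-off surface. They raise $V$ by an amount of order $\eps^2$, and the largest undetectable bumps give the first exponent in \eqref{alpha}. Moreover, $V$ depends on the height of a bump through a function that has smoothness only $\beta+1$. Two distributions of heights with many equal moments therefore give values that differ by about $\eps^{\beta+1}$. They cannot be told apart even when $\eps\asymp n^{-\beta/N}$, which gives the second exponent. See Appendix A.2.
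\end{proof}

\begin{remark}\label{rem:mean}
The mean response $n^{-1}\sum_iY_i$ has bias $-\Reg_n/n$. By Theorem~\ref{lower}, no design makes this bias uniformly $o(n^{-1/2})$ when $\beta\le d/2$.
\end{remark}

\section{The asymptotically efficient estimation under CARA}

\subsection{CARA based on an estimated cut-off}

Put $g=\tau f$. By the implicit function theorem, $b$ belongs to the set $\mathcal A$ of functions $a:[0,1]^D\to[1/4,3/4]$ with $\|a\|_\beta\le L_1$, where $L_1$ depends only on $(\beta,d,L)$. Fix a finite $1/n$-net $\mathcal A_n\subset\mathcal A$ in the supremum norm. The rule $I\{t>a(z)\}$ falls short of $V$ by
\[
R(a)=\int\!\!\int_{b(z)}^{a(z)}g(z,t)\,dt\,dz .
\]

Suppose that a group of patients is treated by this rule, with $a\in\mathcal A$. Let $S_i=T_i-a(Z_i)$. For $|s|\le1/4$ and $0\le r\le\ell$, define
\[
M_w(z,s)=\mu((z,a(z)+s),w)\,f(z,a(z)+s),\qquad g_r(z)=\partial_t^rg(z,a(z)).
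\]
Then $\|M_w\|_\beta\le C$ and $g_r(z)=\partial_s^r(M_1-M_0)(z,0)$.

For a dyadic $h\le1/4$, partition $[0,1]^D$ into cubes $Q$ of side $h$. Let $\Pi^+$ and $\Pi^-$ be the Lebesgue $L^2$ projections onto polynomials of degree at most $\ell$ on $Q\times[0,h]$ and $Q\times[-h,0]$. For $z\in Q$ set
\[
g_{r,h}(z)=\partial_s^r(\Pi^+M_1-\Pi^-M_0)(z,0).
\]
Patients with $S_i>0$ receive treatment 1 and the others receive treatment 0. Hence $g_{r,h}(z)=E\{Y_iK_{r,h}(z;Z_i,S_i)\}$, where $K_{r,h}$ is the differentiated kernel of $\Pi^+$ for $S_i>0$ and minus that of $\Pi^-$ for $S_i\le0$. This kernel is known, and it vanishes unless $Z_i\in Q$ and $|S_i|\le h$. By scaling, and because the projections reproduce Taylor polynomials,
\begin{equation}\label{kernel}
|K_{r,h}|\le Ch^{-d-r},\qquad \|g_{r,h}-g_r\|_\infty\le Ch^{\beta-r}.
\end{equation}
For a set $I$ of patients in the group, let $\hat g_{r,h}(z;I)=|I|^{-1}\sum_{i\in I}Y_iK_{r,h}(z;Z_i,S_i)$.

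The trial runs in stages $k=0,1,\dots,K$. Let $m_0=\lceil n^{1/N}\rceil$, and let $K$ be the largest integer with $\sum_{k=0}^K2^km_0\le n$. Stage $k<K$ has $m_k=2^km_0$ patients, and stage $K$ has the remaining $m_K$. Let $h_k$ be the dyadic number with $h_k\le m_k^{-1/N}<2h_k$.

\medskip
(1) In stage 0, assign treatments by a fair coin. Compute
\[
\hat g(x)=m_0^{-1}\sum_{i\le m_0}2(2W_i-1)Y_iK^0(x,X_i),
\]
where $K^0$ is the kernel of the projection onto piecewise polynomials of degree at most $\ell$ on the cubes of side $h_0$ in $[0,1]^d$. Let $a_1$ be an element of $\mathcal A_n$ nearest to $z\mapsto\int_0^1I\{\hat g(z,t)\le0\}\,dt$.

(2) In stage $k\ge1$, assign $W_i=I\{T_i>a_k(Z_i)\}$. Split the stage by order of arrival into folds $I_0,\dots,I_{\ell^2+2}$ of nearly equal size.

(3) With $a=a_k$, let $\tilde g_r$ be $\hat g_{r,h_k}(\cdot\,;I_0)$ truncated to $[-C_*,C_*]$, except that $\tilde g_1$ is truncated to $[c_*,C_*]$. Here $c_*=1/(2L^2)$, and $C_*$ is a constant that bounds all $|g_r|$. Let $a_{k+1}$ be an element of $\mathcal A_n$ nearest to the Newton update $a_k-\tilde g_0/\tilde g_1$.
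\medskip

\begin{theorem}\label{ethics}
Uniformly over $\mathcal P$, this design satisfies $\Reg_n\lessapprox n^{d/N}$ and $\Inf_n\lessapprox n^{1-\beta/N}$.
\end{theorem}

Both rates match Theorem~\ref{lower}. Appendix A.3 proves the theorem by showing that $\|a_k-b\|_\infty\lessapprox h_k^\beta$ in all stages with high probability.

\subsection{The regret-corrected mean}

We now estimate $R(a_k)$ from the data of stage $k$. Drop the index $k$. For $x=(x_1,\dots,x_\ell)$ near $[c_*,C_*]\times\{0\}^{\ell-1}$, let $y(x)$ be the root near $-1/x_1$ of the integrand below, and define
\[
\Psi(x)=\int_{y(x)}^0\Big(1+\sum_{r=1}^\ell\frac{x_ry^r}{r!}\Big)dy .
\]
This is a known smooth function with $\Psi(x_1,0,\dots,0)=1/(2x_1)$. Let $\Psi_z$ be the Taylor polynomial of degree $\ell$ of $x\mapsto\Psi\{(\tilde g_1(z),0,\dots,0)+x\}$ at zero. Put $\delta_0=g_0$ and $\delta_r=g_r-\tilde g_r$ for $r\ge1$. Expanding in monomials,
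\begin{equation}\label{poly}
\delta_0^2\,\Psi_z\big(\delta_1,\ \delta_0(\tilde g_2+\delta_2),\dots,\delta_0^{\ell-1}(\tilde g_\ell+\delta_\ell)\big)=\sum_{\mathbf r}c_{\mathbf r}(z)\prod_{e=1}^{p}\delta_{r_e}(z).
\end{equation}
The sum runs over boundedly many tuples $\mathbf r=(r_1,\dots,r_p)$ with $2\le p\le\ell^2+2$. The coefficients are bounded and depend only on the $\tilde g_r$. No monomial in an argument of $\Psi_z$ has more derivatives than factors, so
\begin{equation}\label{weight}
r_1+\dots+r_p\le p-2 .
\end{equation}
For example, if $\beta\le2$ then \eqref{poly} equals $\delta_0^2/(2\tilde g_1)-\delta_0^2\delta_1/(2\tilde g_1^2)$.

Each $\delta_r$ is a sum of contributions from the scales $2^{-j}h$, $j\ge0$. Estimate them by
\[
\hat\delta_{r,0}(\cdot\,;I)=\hat g_{r,h}(\cdot\,;I)-\tilde g_rI\{r\ge1\},\qquad
\hat\delta_{r,j}(\cdot\,;I)=\hat g_{r,2^{-j}h}(\cdot\,;I)-\hat g_{r,2^{1-j}h}(\cdot\,;I)\quad(j\ge1).
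\]
Using a different fold for each factor, set
\begin{equation}\label{Rhat}
\hat R=\sum_{\mathbf r}\sum_{\mathbf j}\int c_{\mathbf r}(z)\prod_{e=1}^p\hat\delta_{r_e,j_e}(z;I_e)\,dz,
\end{equation}
where the inner sum is over the finitely many $\mathbf j=(j_1,\dots,j_p)$ with
\begin{equation}\label{cross}
\prod_{e=1}^p(2^{-j_e}h)^{\beta-r_e}>h^{N\alpha}.
\end{equation}
Our estimator, truncated to $[0,1]$, is
\[
\hat V=\frac1{n-m_0}\Big(\sum_{i>m_0}Y_i+\sum_{k=1}^Km_k\hat R_k\Big).
\]

\begin{theorem}\label{upper}
Under the design of Section 4.1, uniformly over $\mathcal P$,
\[
\Big\{E\Big(\hat V-\frac1n\sum_{i=1}^nY_i^*\Big)^2\Big\}^{1/2}\lessapprox n^{-\alpha}+n^{-1/2-\beta/(2N)} .
\]
\end{theorem}

\begin{proof}[Idea of the proof]
The integral of \eqref{poly} equals $R(a)$ up to an error of order $h^{\beta(\beta+1)}$. The scales omitted by \eqref{cross} contribute a bias of order $h^{N\alpha}$. The main step, Lemma~\ref{scales}, shows that every retained term has standard deviation at most of that order, for all monomials satisfying \eqref{weight}. See Appendix A.4.
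\end{proof}

\begin{corollary}\label{main}
(i) If $\beta>\beta_d$, the bound $v(P)$ is achievable by a design whose regret and number of inferior assignments are minimax up to logarithmic factors.

(ii) If $1<\beta<\beta_d$, then $\sup_{P\in\mathcal P}nE_P(\hat V-V)^2\to\infty$ for all designs and estimators.

(iii) For every $\beta>1$, the minimax root mean squared error over all designs and estimators is $n^{-\min\{1/2,\alpha\}}$, up to powers of $\log n$.
\end{corollary}

\begin{proof}
The mean of the $Y_i^*$ is unbiased for $V$ and has variance $v(P)/n$. Combine this with Proposition~\ref{prop} and Theorems~\ref{lower}, \ref{ethics} and~\ref{upper}.
\end{proof}

\begin{remark}
Since $\Inf_n=o(n)$, the sample variance $\hat v$ of the observed responses is uniformly consistent for $v(P)$. For $\beta>\beta_d$, the usual Wald interval with center $\hat V$ and standard error $(\hat v/n)^{1/2}$ is therefore asymptotically exact, uniformly over laws in $\mathcal P$ with $v(P)$ bounded away from zero.
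\end{remark}

\begin{remark}
The rate in (iii) is also the minimax rate for a trial randomized by a fair coin. Retain a patient only when the coin agrees with what our design would assign next. Retention has probability $1/2$, independently of the patient and the past. The first $\lfloor n/3\rfloor$ retained patients therefore form a run of our design, except with exponentially small probability.
\end{remark}

\section{Numerical Illustration}

Table~\ref{tab} evaluates the formulas above and involves no simulation. With $\beta=2$, our estimator is efficient for up to six continuous covariates. The uncorrected mean has a negligible bias for at most three.

\begin{table}[ht]
\centering
\caption{Smoothness thresholds, and error exponents when $\beta=2$.}\label{tab}
\begin{tabular}{lccccccc}
\toprule
$d$ & 2&3&4&5&6&10&20\\
\midrule
First-order threshold $d/2$ &1&1.5&2&2.5&3&5&10\\
Sharp threshold $\beta_d$ &1&1.22&1.41&1.58&1.75&2.75&5.25\\
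\midrule
Uncorrected mean, $\min\{1/2,2\beta/N\}$ &0.5&0.5&0.5&0.444&0.400&0.286&0.167\\
Minimax, $\min\{1/2,\alpha\}$ &0.5&0.5&0.5&0.5&0.5&0.421&0.250\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

For the value of the optimal rule, ethics and efficiency are compatible, and smoothness decides whether the efficiency bound can be achieved. When $\beta_d<\beta<d/2$, every trial loses far more than $\sqrt n$ in total response for some populations. A trial can still measure its own loss to within $o(\sqrt n)$, and this is enough for efficiency.

We have not settled the critical case $\beta=\beta_d$ or the exact logarithmic factors. The procedure uses $\beta$ and $L$, and it is built for the asymptotic result and not tuned for small trials. Our upper bounds require a decision boundary that is a graph over the remaining covariates, and a covariate density as smooth as the mean responses. Rougher densities may have a different threshold.

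\appendix

\section{Proof of Main Results}

Under any design, the data are a function of $U$ and the i.i.d.\ sample $(X_i,Y_i(0),Y_i(1))_{i\le n}$. It is therefore enough to prove the lower bounds on estimation for a statistician who sees this whole sample.

\subsection{Proof of Proposition \ref{prop}}

Write $\mu_*(x)=\mu(x,w^*(x))$ and $\sigma_*^2(x)=\sigma^2(x,w^*(x))$. Take smooth functions $\chi_1,\chi_2$ such that $E\chi_1(X_i)=0$ and $\chi_2$ vanishes near the graph of $b$. Define $P_\theta$ by multiplying $f$ by $1+\theta\chi_1$, and multiplying the conditional law of the better arm by
\[
1+\theta\chi_2(x)\{y-\mu_*(x)\}/\sigma_*^2(x).
\]
This adds $\theta\chi_2$ to the mean of the better arm. For small $|\theta|$, the law $P_\theta$ is in $\mathcal P$, has the same cut-off, and is within Hellinger distance $O(|\theta|)$ of $P$.

At $\theta=0$ the information per patient is $\mathcal I=E\chi_1^2+E(\chi_2^2/\sigma_*^2)$, and the derivative of $V(P_\theta)$ is $\dot V=E(\chi_1\mu_*)+E\chi_2$. Both quantities are continuous in $\theta$. The van Trees inequality \citep{gill1995}, with a smooth prior on $|\theta|\le A/\sqrt n$, bounds the limit in the proposition below by $\dot V^2/\mathcal I$. Now let $\chi_1\to\mu_*-V$ and $\chi_2\to\sigma_*^2$ in $L^2$. Then $\dot V$ and $\mathcal I$ both tend to $v(P)$. \qed

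\subsection{Proof of Theorem \ref{lower}}

\emph{Step 1: the family.} Let $\phi$ be smooth with compact support in $(0,1)^D$, with $0\le\phi\le1$ and $\phi=1$ on $[1/4,3/4]^D$. Let $\psi$ be smooth with compact support in $(-1,1)$, with $\psi=1$ near zero and $\int_0^1\psi=0$. Take a small dyadic $h$, and put $\eps=\gamma h^\beta$ with a constant $\gamma\in(0,1]$. Partition $[0,1]^D$ into cubes $Q$ of side $h$, and let $\phi_Q$ be $\phi$ rescaled to $Q$.

For $\omega=(\omega_Q)$ with $|\omega_Q|\le1$, take binary responses, $f\equiv1$, $\mu(\cdot,0)\equiv1/2$, and
\[
\tau(z,\tfrac12+s)=\tfrac18\{s+s_+^\beta+A(z)\psi(s/h)\},\qquad A(z)=\eps\sum_Q\omega_Q\phi_Q(z).
\]
Since $\eps/h\to0$, we have $|\tau|\le1/4$, $\partial_t\tau\ge1/16$ and $\|\tau\|_\beta\le C(\beta,d)$. So these laws are in $\mathcal P$.

The zero of $\tau(z,\cdot)$ lies where $\psi(s/h)=1$. Because $\int_0^1\psi=0$,
\[
V(\omega)=V(0)+\tfrac18\int J(A(z))\,dz,
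\]
where $J(A)=A^2/2$ for $A\ge0$, and $J(A)=\max_{s\ge0}\{|A|s-s^2/2-s^{\beta+1}/(\beta+1)\}$ for $A<0$. Evaluating at $s=|A|$ bounds this maximum below. Replacing $s^{\beta+1}$ by its tangent at $|A|$ bounds it above. Together these give
\begin{equation}\label{J}
J(A)=\frac{A^2}2-\frac{(-A)_+^{\beta+1}}{\beta+1}+O(|A|^{2\beta}).
\end{equation}

\emph{Step 2: mixtures.} Let the $\omega_Q$ be i.i.d.\ from a prior, and condition on $X^{(n)}$. The responses in different boxes $Q\times[1/2-h,1/2+h]$ are independent, and the other responses do not involve $\omega$. If $n_Q$ patients fall in a box, their likelihood ratio against $\omega=0$ is $\prod_{i=1}^{n_Q}(1+\omega_Q\xi_i)$. Under $\omega=0$, the $\xi_i$ are independent and centered, with variance at most $C\eps^2$.

Let $\Lambda_Q$ and $\Lambda_Q'$ be the averages of this ratio under two priors whose moments of order less than $M$ agree. The products of the $\xi_i$ over distinct subsets are orthogonal, and $E\binom{n_Q}{j}\le(2nh^d)^j/j!$. Taking expectations under $\omega=0$, and also over $X^{(n)}$, gives
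\begin{equation}\label{chi}
E(\Lambda_Q-\Lambda_Q')^2\le4\sum_{j\ge M}\frac{(Cnh^d\eps^2)^j}{j!}.
\end{equation}

\emph{Step 3: the first exponent.} Take $h\asymp n^{-2/(2N-D)}$, so that $nh^N\asymp h^{D/2}$. Compare the point mass at zero with the uniform prior on $\{-1,1\}$, for which $M=2$. The Kullback--Leibler divergence is additive over boxes given $X^{(n)}$, and it is bounded by the $\chi^2$ divergence in each box. By \eqref{chi} it is at most $Ch^{-D}(nh^d\eps^2)^2\le C\gamma^4$, which is below $1/2$ for small $\gamma$.

By \eqref{J}, $V(\omega)-V(0)\ge c\eps^2$ for every sign vector $\omega$. An estimator with error much smaller than $\eps^2$ would test between the two hypotheses. Hence the worst-case root mean squared error is at least $c\eps^2$. As $2N-D=4\beta+d+1$, this is of order $n^{-4\beta/(4\beta+d+1)}$.

\emph{Step 4: the second exponent.} We may assume that the second term in \eqref{alpha} is strictly the smaller. This gives $\beta-1<2D/(2N-D)$, and so
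\begin{equation}\label{conc}
\beta(\beta-1)<D/2 .
\end{equation}
Take $\gamma=1$, $h\asymp n^{-1/N}$ and $M=\lceil\log n\rceil$. Use the two priors of Lemma~\ref{moments}, reflected about zero. The right side of \eqref{chi} is smaller than every power of $1/n$. Summing the total variation distances over the $h^{-D}$ boxes shows that the distance between the two mixtures tends to zero.

The priors have equal second moments. By \eqref{J}, their means of $V(\omega)$ differ by at least
\[
c\eps^{\beta+1}M^{-C}-C\eps^{2\beta}\ge\Delta:=c'\eps^{\beta+1}M^{-C}.
\]
Under either prior, $V(\omega)-V(0)$ is an average of $h^{-D}$ independent terms bounded by $C\eps^2$. Its standard deviation is at most $C\eps^2h^{D/2}$, which is $o(\Delta)$ by \eqref{conc}. The same testing argument shows that the worst-case error is at least $c\Delta$. Since $\eps^{\beta+1}\asymp n^{-\beta(\beta+1)/N}$, the first claim follows.

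\emph{Step 5: ethical cost.} Take $h\asymp n^{-1/N}$ and independent uniform signs $\omega_Q$. The set
\[
B=\{(z,\tfrac12+s):\ \phi_Q(z)=1\text{ for some }Q,\ |s|\le\eps/4\}
\]
has probability at least $c\eps$. At its points over $Q$, the effect $\tau$ has the sign of $\omega_Q$, and $|\tau|\ge\eps/16$.

Condition on $X_i$ being such a point, and on the other signs. The assignment $W_i$ is a function of $U$ and the covariates and potential outcomes of the other patients. The Kullback--Leibler divergence between their laws under $\omega_Q=1$ and $\omega_Q=-1$ is at most $Cnh^d\eps^2\le C\gamma^2$. For small $\gamma$, Pinsker's inequality shows that $W_i$ is inferior with probability at least $1/4$. Summing over $i$, the prior means of $\Inf_n$ and $\Reg_n$ are at least $cn\eps$ and $cn\eps^2$. These are the stated orders. \qed

\subsection{Proof of Theorem \ref{ethics}}

Define the events
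\[
\mathcal E_k=\{\|a_k-b\|_\infty\le h_k^\beta\log^2n\},\qquad
\mathcal E_k'=\{\|\tilde g_r-g_r\|_\infty\le Ch_k^{\beta-r}\log n\ \text{ for }0\le r\le\ell\}.
\]
We show that all of them hold with probability at least $1-n^{-4}$. Every $h_k$ is at most $n^{-1/N^2}$, so a positive power of $h_k$ times a power of $\log n$ tends to zero.

Given the earlier stages, the patients of stage $k$ are i.i.d. On each cube, $h_k^r(\hat g_{r,h_k}-g_{r,h_k})$ is a polynomial in the rescaled variable. Each of its coefficients is an average of at least $cm_k$ centered variables, whose size and variance are both at most $Ch_k^{-d}$. Also $m_kh_k^d\asymp h_k^{-2\beta}$. Bernstein's inequality, a union bound and \eqref{kernel} give the bounds in $\mathcal E_k'$ for the untruncated estimates, with conditional probability at least $1-n^{-5}$.

Assumption~\ref{ass} gives $\partial_tg(z,b(z))\ge L^{-2}$. On $\mathcal E_k$ we therefore have $g_1\ge c_*$, and truncation does not increase the errors. So $\mathcal E_k'$ has conditional probability at least $1-n^{-5}$ on $\mathcal E_k$.

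The same use of Bernstein's inequality gives $\|\hat g-g\|_\infty\le Ch_0^\beta\log n$ with probability at least $1-n^{-5}$. Since $|g(z,t)|\ge|t-b(z)|/L^2$, the function in step (1) is within $L^2\|\hat g-g\|_\infty$ of $b$. Passing to a nearest element of $\mathcal A_n$ at most doubles the error and adds $1/n$. This gives $\mathcal E_1$.

Suppose now that $\mathcal E_k$ and $\mathcal E_k'$ hold, and let $\Delta_k=\|a_k-b\|_\infty$. Taylor's formula gives $0=g_0+g_1(b-a_k)+O(\Delta_k^{\min\{\beta,2\}})$, and $|g_0|\le C\Delta_k$. Hence
\[
\|a_k-\tilde g_0/\tilde g_1-b\|_\infty\le C\big(\Delta_k^{\min\{\beta,2\}}+h_k^\beta\log n+\Delta_kh_k^{\beta-1}\log n\big)\le Ch_k^\beta\log n .
\]
As $h_{k+1}\asymp h_k$, the event $\mathcal E_{k+1}$ follows. There are $O(\log n)$ stages, so the claim is proved.

On $\mathcal E_k$, a patient in stage $k$ receives the inferior treatment with conditional probability $\lessapprox h_k^\beta$, and $R(a_k)\lessapprox h_k^{2\beta}$. Therefore
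\[
\Reg_n\lessapprox m_0+\sum_km_k^{1-2\beta/N}\le Cn^{d/N},\qquad
\Inf_n\lessapprox m_0+\sum_km_k^{1-\beta/N}\le Cn^{1-\beta/N}.\qquad\qed
\]

\subsection{Proof of Theorem \ref{upper}}

Fix a stage and drop its index. Condition on the earlier stages and on the fold $I_0$, and work on $\mathcal E\cap\mathcal E'$. Then $|\delta_r|\lessapprox h^{\beta-r}$ for $0\le r\le\ell$. Steps 1--3 show that, conditionally,
\begin{equation}\label{stage}
E\{\hat R-R(a)\}^2\lessapprox h^{2N\alpha}\asymp m^{-2\alpha}.
\end{equation}

\emph{Step 1: expansion.} Fix $z$. Let $G(s)=g(z,a(z)+s)$, and let $G_\ell(s)=\sum_{r\le\ell}g_rs^r/r!$. Then $|G-G_\ell|\le C|s|^\beta$. Both functions have derivative at least $c$ on a fixed neighborhood of zero, and both have a root within $C|g_0|$ of zero. For each of them, the integral from its root to $0$ is the maximum over $|s|\le C|g_0|$ of the integral from $s$ to $0$. The two integrals thus differ by at most $C|g_0|^{\beta+1}$. Substituting $s=g_0y$ in the integral of $G_\ell$ gives
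\[
\int_{b(z)}^{a(z)}g(z,t)\,dt=g_0^2\,\Psi(g_1,\,g_0g_2,\dots,g_0^{\ell-1}g_\ell)+O(|g_0|^{\beta+1}).
\]
The argument of $\Psi$ differs from $(\tilde g_1,0,\dots,0)$ by an amount $\lessapprox h^{\beta-1}$. Replacing $\Psi$ by its Taylor polynomial therefore costs $\lessapprox h^{2\beta+(\ell+1)(\beta-1)}\le h^{\beta(\beta+1)}$. Since $N\alpha\le\beta(\beta+1)$,
\begin{equation}\label{expand}
\Big|R(a)-\sum_{\mathbf r}\int c_{\mathbf r}\prod_e\delta_{r_e}\,dz\Big|\lessapprox h^{N\alpha}.
\end{equation}

\emph{Step 2: bias.} Let $\delta_{r,j}$ be the conditional mean of $\hat\delta_{r,j}$. By \eqref{kernel},
\[
\delta_r=\sum_{j\ge0}\delta_{r,j},\qquad|\delta_{r,j}|\lessapprox(2^{-j}h)^{\beta-r},
\]
uniformly in $j$ and $z$. The folds are independent. So $E\hat R$ is the sum in \eqref{expand}, expanded over $\mathbf j$, without the terms that violate \eqref{cross}.

All the exponents $\beta-r_e$ are positive. For $i\ge0$, the product in \eqref{cross} therefore lies in $(2^{-i-1}h^{N\alpha},2^{-i}h^{N\alpha}]$ for at most $C(i+\log n)^p$ tuples $\mathbf j$. Summing over $i$ gives $|E\hat R-R(a)|\lessapprox h^{N\alpha}$.

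\emph{Step 3: variance.} Consider one term of \eqref{Rhat}. Write
\[
\eta_e=2^{-j_e}h,\qquad \xi_e=\hat\delta_{r_e,j_e}(\cdot\,;I_e),\qquad B_e=m^{-1}\eta_e^{-d-2r_e}.
\]
By the size and support of the kernels, the covariance $\Gamma_e(z,z')=\Cov\{\xi_e(z),\xi_e(z')\}$ satisfies
\[
|\Gamma_e(z,z')|\le Cm^{-1}\eta_e^{-2r_e}\big(\eta_e^{-d}I\{|z-z'|_\infty\le2\eta_e\}+1\big).
\]
Hence $|\Gamma_e|\le CB_e$ and $\int|\Gamma_e(z,z')|\,dz'\le CB_e\eta_e^D$. Step 2 and $m\asymp h^{-N}$ also give $\|E\xi_e\|_\infty^2\lessapprox B_e(\eta_e/h)^N$.

By independence of the folds, the variance of the term is
\[
\sum_{\emptyset\ne F\subset\{1,\dots,p\}}\iint c_{\mathbf r}(z)c_{\mathbf r}(z')\prod_{e\in F}\Gamma_e(z,z')\prod_{e\notin F}E\xi_e(z)\,E\xi_e(z')\,dz\,dz' .
\]
The summand for $F$ is
\[
\lessapprox\ \Big(\min_{e\in F}\eta_e\Big)^D\ \prod_{e\notin F}(\eta_e/h)^N\ \prod_{e=1}^pB_e .
\]
Let $\eta_*=\min_e\eta_e$. If $F$ contains an index attaining this minimum, the first two factors multiply to at most $\eta_*^D$. If not, they multiply to at most $h^D(\eta_*/h)^N\le\eta_*^D$. The variance is thus
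\[
\lessapprox\ \eta_*^D\prod_{e=1}^p\big(h^N\eta_e^{-d-2r_e}\big).
\]
By \eqref{weight}, \eqref{cross} and Lemma~\ref{scales}, this is at most $h^{2N\alpha}$. The number of terms in \eqref{Rhat} is $\lessapprox1$, so Minkowski's inequality completes the proof of \eqref{stage}.

\emph{Step 4: combining the stages.} Let $n'=n-m_0$. Before truncation,
\[
\hat V-\frac1{n'}\sum_{i>m_0}Y_i^*=\frac1{n'}\sum_{k\ge1}\ \sum_{i\text{ in stage }k}\{Y_i-Y_i^*+R(a_k)\}+\sum_{k\ge1}\frac{m_k}{n'}\{\hat R_k-R(a_k)\}.
\]
The first sum consists of martingale differences, and $Y_i=Y_i^*$ unless $W_i\ne w^*(X_i)$. Its second moment is at most $\Inf_n/n'^2\lessapprox n^{-1-\beta/N}$.

Restricted to the event that all $\mathcal E_k$ and $\mathcal E_k'$ hold, the second sum has $L^2$ norm $\lessapprox n^{-1}\sum_km_k^{1-\alpha}\le Cn^{-\alpha}$, by \eqref{stage} and because $\alpha<1$. Truncation to $[0,1]$ does not increase the error, and it limits the contribution of the complementary event to $n^{-2}$ in $L^2$.

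Finally, the means of $Y_i^*$ over $i>m_0$ and over all $i$ differ in mean square by $v(P)(1/n'-1/n)\le Cn^{-1-\beta/N}$. \qed

\section{Auxiliary Lemmas}

\begin{lemma}\label{scales}
Let $p\ge2$, and let $r_1,\dots,r_p\in\{0,\dots,\ell\}$ satisfy $\sum_er_e\le p-2$. Let $0<\eta_e\le h<1$. If $\prod_e\eta_e^{\beta-r_e}>h^{N\alpha}$, then
\[
\Big(\min_e\eta_e\Big)^D\prod_{e=1}^p\big(h^N\eta_e^{-d-2r_e}\big)\le h^{2N\alpha}.
\]
\end{lemma}

\begin{proof}
Write $\eta_e=h^{1+y_e}$ with $y_e\ge0$, and put
\[
S=N\alpha-\sum_e(\beta-r_e),\qquad H=\sum_e(\beta-r_e)y_e,\qquad \Phi=N\sum_ey_e-D\max_ey_e .
\]
The hypothesis says that $0\le H<S$. Since $d+2r_e=N-2(\beta-r_e)$, the conclusion says that
\begin{equation}\label{goal}
D-2(S-H)-\Phi\ge0 .
\end{equation}
Let $\nu=p-2$ and $\lambda=D/N\in(0,1)$. We claim that
\begin{equation}\label{claim}
S\le\frac{\lambda(\beta q-\nu)}{q-\lambda}\qquad\text{for }q=1,\dots,p .
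\end{equation}

Assume this for the moment, and let $q(y)$ be the number of $e$ with $y_e>y$. Integrating over $0\le y<\max_ey_e$,
\[
S\Phi=\int S\{Nq(y)-D\}\,dy\le D\int\{\beta q(y)-\nu\}\,dy\le DH .
\]
The left side of \eqref{goal} is thus at least $(S-H)(D/S-2)$. This is positive, because \eqref{claim} with $q=1$ gives $S\le D\beta/(2\beta+1)<D/2$.

It remains to prove \eqref{claim}. We have $\sum_e(\beta-r_e)\ge2\beta+\nu(\beta-1)$. The two terms in \eqref{alpha} then give
\[
\text{(a)}\quad S\le\frac{2\beta\lambda}{2-\lambda}-\nu(\beta-1),\qquad\qquad\text{(b)}\quad S\le(\beta-1)(\beta-\nu).
\]
As $S>0$, (b) implies $\nu<\beta$. The right side of \eqref{claim} is monotone in $q\ge1$, so only $q=1$ and $q=p$ need checking.

For $q=1$, the right side is $(\beta-\nu)\lambda/(1-\lambda)$. If $\lambda/(1-\lambda)\ge\beta-1$, use (b). Otherwise use (a) and $2/(2-\lambda)\le1/(1-\lambda)$.

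For $q=p=\nu+2$, the identity
\[
\frac{2\beta\lambda}{2-\lambda}-\frac{\lambda(\beta p-\nu)}{p-\lambda}=\frac{\lambda\nu\{2+\lambda(\beta-1)\}}{(2-\lambda)(\nu+2-\lambda)}
\]
shows that (a) suffices if $\nu=0$, or if
\begin{equation}\label{suff}
2\lambda\le(\beta-1)\{(2-\lambda)\nu+4-4\lambda\}.
\end{equation}
Inequality \eqref{suff} holds whenever $(\beta-1)\nu\ge2$. Since $\nu<\beta$, the only case left is that $\nu=1$, $\beta<3$ and \eqref{suff} fails. Then
\[
\lambda>\frac{6(\beta-1)}{5\beta-3}\ge\frac{3(\beta-1)^2}{\beta(\beta+1)},
\]
where the second inequality is equivalent to $(3\beta-1)(\beta-3)\le0$. This rearranges to $(\beta-1)^2\le\lambda(3\beta-1)/(3-\lambda)$, so (b) gives \eqref{claim}.
\end{proof}

\begin{lemma}\label{moments}
For all large $M$, there are two probability measures on $[-1,1]$ whose moments of order less than $M$ agree and whose integrals of $x_+^{\beta+1}$ differ by at least $M^{-C}$.
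\end{lemma}

\begin{proof}
Let $\Delta\le1$ be the uniform distance on $[-1,1]$ from $x_+^{\beta+1}$ to the polynomials of degree less than $M$, and let $\Pi$ attain it. Then $|\Pi|\le2$. With $q=\lceil\beta\rceil+2$, Markov's inequality for polynomials gives $|\Pi^{(q)}|\le2M^{2q}$.

Define $s>0$ by $s^{q-\beta-1}=M^{-2q}/4$, and take the $q$th difference at the points $-(q-1)s,\dots,0,s$. For $x_+^{\beta+1}$ it equals $s^{\beta+1}$. For $\Pi$ it is at most $2M^{2q}s^q=s^{\beta+1}/2$ in absolute value. Hence $2^q\Delta\ge s^{\beta+1}/2$, and so $\Delta\ge M^{-C}$.

By the Hahn--Banach and Riesz theorems, there is a signed measure of total variation $2$ that annihilates the polynomials of degree less than $M$ and integrates $x_+^{\beta+1}$ to $2\Delta$. Its positive and negative parts are the required probability measures.
\end{proof}

\end{document}
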